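Claude

*Autonomous unpublished manuscript*

Research Note

# Sharp counting and sample bounds for functor-free $jk$-clausal theories with large $k$

## Abstract

De Raedt and Džeroski proved that $jk$-clausal theories are PAC-learnable by bounding the VC-dimension by the logarithm of the number of theories. We determine how far their bounds can be improved when there are $n$ predicates of a common arity $a\ge1$. Put $d=w\binom nk$, where $w$ is the largest number of independent argument patterns for $k$ literals. For fixed $j$, $k$ and functors, the VC-dimension is $(1+o(1))d$ as $n\to\infty$.

The other two results concern functor-free clauses, interpreted over at least $ak$ constants, as first $n$ and then $k$ tends to infinity. For fixed confidence and fixed error $\varepsilon\le1/e$, learning from positive examples with one-sided error takes exactly $(1+o(1))d/(e\varepsilon)$ examples. The number of inequivalent theories is $3^{(1+o(1))d}$, and we construct that many non-recursive Horn theories. Only $2^{(1+o(1))d}$ theories are unate. Thus the propositional theorem that almost all $k$-CNF functions are unate fails in first-order logic for large $k$, even with unary predicates.

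## 1. Introduction

A $jk$-clausal theory is a set of range-restricted clauses, each with at most $k$ literals of size at most $j$. De Raedt and Džeroski [9] showed that such theories can be learned from their finite models, extending Valiant's result on $k$-CNF [21]. Their algorithm starts with the set $T_0$ of all permitted clauses and discards those that an example falsifies. Its analysis uses the inequalities

$$\text{VC-dim}(\mathcal C)\le\log|\mathcal C|\le|T_0|,\tag{1}$$

where $\mathcal C$ is the concept class and $\log$ is to base 2. For fixed confidence and large $T_0$, the algorithm draws $(8|T_0|/\varepsilon)\log(13/\varepsilon)$ examples.

For $k$-CNF, the first inequality in (1) is asymptotically an equality. This is a substantial theorem. Bollobás, Brightwell and Leader [4] conjectured that almost every $k$-CNF function is *unate*, that is, definable with each variable occurring in one sign only. Balogh, Dong, Lidický, Mani and Zhao [2] proved this for every fixed $k\ge2$.

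In this note we find the first-order values of the quantities in (1), and of the sample complexity. Let there be $n$ predicates of arity $a\ge1$, and let $d=w\binom nk$ with $w$ as in Definition 2. For all fixed $j$, $k$ and functors, the VC-dimension is $(1+o(1))d$. For fixed confidence and $\varepsilon\le1/e$, the optimal number of positive examples under one-sided error lies asymptotically between $d/(e\varepsilon)$ and $d/\varepsilon$.

For functor-free clauses over at least $ak$ constants we obtain sharp constants as $k$ grows. The sample complexity approaches $d/(e\varepsilon)$, and

$$\frac{\log|\mathcal C|}{\text{VC-dim}(\mathcal C)}\longrightarrow\log3=1.58\ldots,$$

where $n\to\infty$ before $k\to\infty$. The lower bound comes from a construction in which variables prevent the bodies of different rules from matching one another. It shows that the unate theories form an exponentially small minority.

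Section 2 fixes the logical setting, and Section 3 computes the VC-dimension. Section 4 proves the facts about set partitions that we need. Section 5 contains the construction and the matching upper bound, and Section 6 treats sample complexity. Earlier work is discussed in Section 7.

## 2. Clausal theories and patterns

We use the terminology of [9]. A clause $A_1,\dots,A_m\leftarrow B_1,\dots,B_l$ has positive literals $A_i$ and negative literals $B_i$. It is *range-restricted* if every variable of its head occurs in its body, and *Horn* if $m\le1$. The size of an atom is its number of symbol occurrences.

The predicates are numbered $1,\dots,n$ and all have arity $a\ge1$. We fix $k\ge1$, $j\ge a+1$, and a finite set $F$ of functors that clauses may use. An *interpretation* is a finite set of ground facts over a fixed nonempty Herbrand universe. This universe is built from $F$ and possibly from further constants. The *concept* defined by a theory is the set of interpretations that are models of it, and $\mathcal C$ is the class of concepts defined by $jk$-clausal theories. We identify clauses that differ only in the names of variables or the order of literals. Then $|T_0|=O(n^k)$.

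**Definition 1.** A *pattern* is a $k$-tuple $\pi=(t_1,\dots,t_k)$ of argument lists of atoms of size at most $j$, taken up to renaming of variables. A *label* is a pair $(\pi,s)$ with $s\in\{+,-\}^k$. Let $E$ be the set of strictly increasing $k$-tuples of predicates. For $S=(p_1,\dots,p_k)\in E$, we write $[S,\pi,s]$ for the clause whose $i$th literal is $p_i(t_i)$ with sign $s_i$. Such clauses are *full*.

Only $O(n^{k-1})$ clauses are not full. For a set $T$ of clauses, $T_S$ denotes the set of labels $(\pi,s)$ with $[S,\pi,s]\in T$. An interpretation *falsifies $[S,\pi,s]$ at* $u=(u_1,\dots,u_k)$ if $u$ is a ground instance of $\pi$ and all $k$ instantiated literals are false.

**Definition 2.** A set of patterns is *independent* if each of them has a ground instance that is an instance of none of the others. Let $w$ be the largest size of an independent set, and put $d=w\binom nk$.

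By the *functor-free case* we mean that $F=\emptyset$ and that interpretations may use at least $ak$ constants. In the language of [9], this is the bias consisting of the functor-free clauses. A pattern is then a partition of the $ak$ argument positions, with one block for each variable.

Let $\Pi_N$ be the set of partitions of $N$ points, and write $\pi\le\sigma$ if $\pi$ refines $\sigma$. If $\pi\le\sigma$, every instance of $\sigma$ is an instance of $\pi$. Conversely, if we *freeze* $\sigma$ by replacing its variables with distinct constants, the result is an instance of $\pi$ only if $\pi\le\sigma$. Hence the independent sets are the antichains, and $w=w_{ak}$, where $w_N$ is the largest size of an antichain in $\Pi_N$.

**Example 3.** In the functor-free case with $a=1$ and $k=3$ there are five patterns, and $w=3$. The largest antichain gives the clauses

$$\leftarrow p(X),q(X),r(Y);\qquad\leftarrow p(X),q(Y),r(X);\qquad\leftarrow p(Y),q(X),r(X).$$

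A theory is *irredundant* if each of its clauses has a *witness*: an interpretation that falsifies this clause and satisfies all the others. Every theory has an irredundant subset that defines the same concept. A concept is *unate* if it is defined by a $jk$-clausal theory in which no predicate occurs with both signs.

## 3. PAC-learning and the VC-dimension

Except in Section 4 and where stated otherwise, asymptotic notation refers to $n\to\infty$ with everything else fixed.

**Definition 4.** A learner receives independent examples from an unknown distribution $D$ on the models of a target theory. It *learns with one-sided error* if its hypothesis is always a subset of the target concept and, with probability at least $1-\delta$, has $D$-measure at least $1-\varepsilon$. We write $\mathrm{sc}(\varepsilon,\delta)$ for the least worst-case number of examples with which this can be done for $\mathcal C$. The hypothesis may be any set of interpretations, and running time is unrestricted.

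A *box of side $b$* is a subset of $E$ of the form $V_1\times\dots\times V_k$ with all $|V_i|=b$. We use the following theorem of Erdős [12].

**Lemma 5.** *For fixed $k$ and $b$, the largest subset of $E$ that contains no box of side $b$ has $o(n^k)$ elements.*

**Lemma 6.** *Let $\Delta\ge1$ be an integer and let $s\ne s'$. Suppose that a set $\Gamma$ of clauses contains $[S,\sigma,s]$ and $[S,\pi,s']$ for every $S$ in a box of side $2\Delta+1$. If $I$ falsifies one of these clauses $[S,\sigma,s]$ at a tuple $u$ that is also an instance of $\pi$, then $I$ falsifies more than $\Delta$ clauses of $\Gamma$.*

**Proof.** Suppose not. For each $i$, at most $\Delta$ predicates $q\in V_i$ make the literal $q(u_i)$ with sign $s_i$ false, because putting any of them into the $i$th place of $S$ gives a false clause. So at least $\Delta+1$ predicates in $V_i$ make the literal of the opposite sign false. Put such predicates into all the places where $s$ and $s'$ differ. This gives at least $\Delta+1$ false clauses with label $(\pi,s')$, a contradiction. $\square$

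Call a set of labels *simple* if its patterns are distinct and form an independent set.

**Lemma 7.** *If $T$ is irredundant and $T_S=L$ for all $S$ in a box of side 3, then $L$ is simple.*

**Proof.** Take $(\sigma,s)\in L$ and $S$ in the box. Let a witness of $[S,\sigma,s]$ falsify it at $u$, and let $(\pi,s')$ be another label in $L$. If $u$ were an instance of $\pi$, the witness would falsify a second clause of $T$. This is immediate if $s'=s$, and otherwise it follows from Lemma 6 with $\Delta=1$. So $u$ is an instance of the pattern of no other label. $\square$

**Theorem 8.** *For all fixed $a$, $j$, $k$ and $F$, we have $d\le\text{VC-dim}(\mathcal C)\le d+o(n^k)$.*

**Proof.**

(1) *The VC-dimension is the largest size of an irredundant theory.* The witnesses of an irredundant theory are shattered by its subtheories. Conversely, for each member $I$ of a shattered set, some theory rejects $I$ and accepts the other members. Choosing from it one clause that is false in $I$, for each $I$, gives an irredundant theory.

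(2) *Lower bound.* Take an independent set of $w$ patterns, and for each of them an instance $u^\pi$ as in Definition 2. The $d$ headless full clauses with these patterns form an irredundant theory. A witness for the clause on $(p_1,\dots,p_k)$ with pattern $\pi$ is $\{p_1(u_1^\pi),\dots,p_k(u_k^\pi)\}$.

(3) *Upper bound.* Let $T$ be irredundant. The number of possible sets $T_S$ does not depend on $n$. By Lemmas 5 and 7, $T_S$ is simple for all but $o(n^k)$ tuples $S$. A simple set has at most $w$ labels, so $|T|\le d+o(n^k)$. $\square$

## 4. The partition lattice

In this section $N\to\infty$. Let $B_N=|\Pi_N|$, and define $r$ by $re^r=N$, so that $r\sim\ln N$. Put

$$h=\lceil\sqrt{\ln N}\,\rceil,\qquad K=8+8\lceil\log h\rceil.$$

The *profile* of a partition is the vector $c=(c_1,c_2,\dots)$, where $c_y$ is its number of blocks of size $y$. The *weight* of a vector $c$ is $\sum_y yc_y$. The number of partitions with a given profile $c$ of weight $N$ is

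$$\nu(c)=\frac{N!}{\prod_y(y!)^{c_y}\,c_y!}.\tag{2}$$

For a set $X$ of profiles, put $\nu(X)=\sum_{c\in X}\nu(c)$.

A partition, or its profile, is *regular* if $c_y\ge h$ for all $y\le h$. It is *typical* if its number of blocks is within $\sqrt N\ln N$ of $N/r$, and $c_y$ is within a factor $1\pm r^{-1/4}$ of $r^y/y!$ for $y=2,3,4$.

**Lemma 9.** *All but $o(w_N)$ members of $\Pi_N$ are typical and regular.*

**Proof.** Let $\xi_y$, for $y\ge1$, be independent Poisson variables with means $r^y/y!$. The vector $\xi$ equals a profile $c$ of weight $N$ with probability $e^{1-e^r}r^N\nu(c)/N!$. Conditioned on having weight $N$, it is therefore distributed as the profile of a uniform partition. The standard estimate $B_N=\Theta\big(N!\,r^{-N}e^{e^r}/\sqrt{rN}\big)$ [13, Chapter VIII] shows that the conditioning event has probability at least $1/N$ for large $N$.

For $2\le y\le h$, the mean of $\xi_y$ is at least $r^2/2$. The sum of all the $\xi_y$ is Poisson with mean $N/r-1$. By Chernoff's bounds, all but a fraction $N^{-\omega(1)}$ of the partitions are typical and have $c_y\ge h$ for $2\le y\le h$. Partitions with the same number of blocks form an antichain, so $w_N\ge B_N/(3\sqrt N\ln N)$.

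It remains to bound the number of partitions with $c_1<h$. A new point can be added to any block, so the estimate for the number of blocks gives $B_{M+1}\ge(N/2r)B_M$ for $N-h\le M<N$. At most $B_{M-1}$ partitions of $M$ points have no singleton, since deleting the last point and breaking the rest of its block into singletons is an injection. Hence, for $i<h$, the number of partitions with $c_1=i$ is at most

$$N^iB_{N-i-1}\le(2r)^hB_N/N.$$

Their total is $N^{-1+o(1)}B_N=o(w_N)$. $\square$

**Lemma 10.** *For large $N$ there is a random partition of $\Pi_N$ into $w_N$ chains with the following property. Regular partitions $\pi<\sigma$ share a chain with probability at most $2/h$. If their numbers of blocks differ by at least $K$, this probability is at most $(\ln N)^{-3}$.*

**Proof.** Dilworth's theorem gives a partition into $w_N$ chains. Apply to it a uniformly random permutation of the $N$ points. The images of $\sigma$ under permutations that fix $\pi$ are all equally likely to share a chain with $\pi$, and at most one of them does. The same holds with $\pi$ and $\sigma$ exchanged. It therefore suffices to find many images of one of the two partitions under permutations that fix the other.

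Let $\rho$ be the difference in the numbers of blocks. Let $x$ be the number of singletons of $\pi$ that are not blocks of $\sigma$.

(a) *The partition $\sigma$ has at least $\binom{h+x}{x}$ images.* Permuting the singletons of $\pi$ fixes $\pi$. The singletons of $\sigma$, of which there are at least $h$, can be moved in this way to any subset that omits $x$ singletons of $\pi$.

(b) *The partition $\pi$ has at least $2^{\rho-x}$ images.* Suppose that a block of $\sigma$ is split by $\pi$, and that $b$ of the parts are not singletons. Mark two points in each of these parts and permute the second marked points. This gives $b!\ge2^{b-1}$ different partitions of the block. The numbers $b-1$ sum to $\rho-x$ over the split blocks.

If $\rho\ge K$, then $x\ge8$ or $\rho-x\ge8\log h$. In both cases there are at least $h^8/8!\ge(\ln N)^3$ images, which proves the second assertion.

For the first assertion, (a) suffices when $x\ge1$. Let $x=0$, and let $Y$ be a split block of $\sigma$.

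Suppose that $|Y|>h$. Take two points in a smallest part of $Y$, and exchange the second with any point of $Y$ outside that part. This gives at least $h/2$ images of $\pi$.

Suppose that $|Y|\le h$, so that $\sigma$ has at least $h$ blocks of size $|Y|$. If all of them are split, then $\rho\ge h$ and (b) applies. Otherwise the split ones form a nonempty proper subset of these blocks, and permuting the blocks gives at least $h$ images of $\pi$. $\square$

The next lemma is an analogue of Kleitman's theorem on the Boolean lattice [16]. Its proof uses the method of Kleitman and Winston [18].

**Lemma 11.** *For $b=1,2$, let $Z_b=\sum_Ab^{|A|}$, where $A$ ranges over the antichains of $\Pi_N$. Then $Z_b=(1+b)^{(1+o(1))w_N}$.*

**Proof.** Write $w=w_N$. The subsets of a largest antichain give the lower bound. For the upper bound it suffices to find $2^{o(w)}$ sets, each of size at most $(1+o(1))w$, such that every antichain lies in one of them.

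(1) *Large sets contain many comparable pairs.* Let $U$ be a set of regular partitions. In every partition into $w$ chains, at least $|U|-w$ pairs of $U$ share a chain. By Lemma 10, $U$ has at least $(|U|-w)h/2$ comparable pairs. So if $|U|>(1+h^{-1/2})w$, some member of $U$ is comparable with at least $\sqrt h/2$ others.

Now let $|U|\ge2Kw$. A chain with $i\ge K$ members of $U$ contains at least $(i-K)^2/2$ pairs of them that are $K$ or more steps apart. By convexity there are at least $|U|^2/(8w)$ such pairs in all. By Lemma 10, some member of $U$ is comparable with at least $|U|(\ln N)^3/(4w)$ others.

(2) *Covering an antichain $A$.* Start with the set $U$ of all regular partitions. While $|U|>(1+h^{-1/2})w$, select the member of $U$ that is comparable with the most others, breaking ties by a fixed order. If it is not in $A$, remove it. If it is in $A$, record it, and remove it together with everything comparable with it. At the end, $A$ is contained in the union of $U$, the recorded partitions and the irregular partitions. The recorded partitions determine the whole run.

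Initially $|U|\le B_N\le Nw$. While $|U|\ge2Kw$, each record multiplies $|U|$ by at most $1-(\ln N)^3/(4w)$. So this phase makes at most $q_1=\lceil4w/(\ln N)^2\rceil$ records, which can be chosen in at most $(eNw/q_1)^{q_1}=2^{o(w)}$ ways.

The rest of the run makes at most $q_2=4Kw/\sqrt h$ records. They come from an already determined set of fewer than $2Kw$ partitions, so they can be chosen in at most $(e\sqrt h/2)^{q_2}=2^{o(w)}$ ways. Since $q_1+q_2=o(w)$, Lemma 9 gives the required size. $\square$

For the construction we need large antichains that can be shifted against one another. Let $\mathbf e_y$ be the $y$th unit vector. Merging blocks of sizes $y$ and $z$ adds $\mathbf e_{y+z}-\mathbf e_y-\mathbf e_z$ to the profile. Let $\mathcal M$ be the set of finite sums of such vectors, including the empty sum. A nonempty sum is nonzero, because its coordinates have a negative total. If $\pi<\sigma$, then the profile of $\sigma$ minus that of $\pi$ lies in $\mathcal M\setminus\{0\}$.

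Call a set of vectors *free* if no two distinct members differ by an element of $\mathcal M$. Translates of a free set are free. The partitions of a given set whose profiles lie in a free set form an antichain. Put $\mathbf g=\mathbf e_4-2\mathbf e_2\in\mathcal M$.

**Lemma 12.** *There are free sets $X_N$ of typical profiles of weight $N$ such that, for all fixed integers $x,i\ge0$,*

$$\nu(X_N+x\mathbf e_1+i\mathbf g)\ge(1-o(1))\,w_N(N/r)^x.$$

*Moreover, $w_{N+x}\sim w_N(N/r)^x$.*

**Proof.**

(1) *Choice of $X_N$.* Every finite partial order has a largest antichain that is invariant under all its automorphisms [17]. In $\Pi_N$, such an antichain contains, with each member, all partitions of the same profile.

Its set of profiles is free. To see this, suppose that $c'-c\in\mathcal M$ for profiles $c\ne c'$. Start from a partition with profile $c$ and carry out the merges in increasing order of the size of the resulting block. The number of blocks of size $y$ first only increases and then only decreases, ending at $c'_y\ge0$. So every merge is possible, and we reach a coarser partition with profile $c'$.

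Let $X_N$ consist of the typical profiles of this antichain. By Lemma 9, $\nu(X_N)\sim w_N$.

(2) *Translations in coordinates 2, 3 and 4.* Let $\mathbf u$ be a fixed integer vector of weight $z$, supported on these coordinates. By (2), uniformly over typical $c$,

$$\frac{\nu(c+\mathbf u)}{\nu(c)}\sim N^z\prod_{y=2}^4(y!\,c_y)^{-u_y}\sim(N/r)^z.\tag{3}$$

Taking $\mathbf u=\pm(\mathbf e_3-\mathbf e_2)$ gives $w_{N\pm1}\ge(1-o(1))w_N(N/r)^{\pm1}$. These two inequalities imply $w_{N+1}\sim w_NN/r$, and hence the last assertion.

(3) *Adding singletons.* We have $\nu(c-\mathbf e_1)=\nu(c)c_1/N$ when $c_1\ge1$. Since $X_N-\mathbf e_1$ is free,

$$\sum_{c\in X_N}\nu(c)\,c_1\le Nw_{N-1}\sim r\,w_N.$$

So the mean of $c_1$ over $X_N$, weighted by $\nu$, is at most $(1+o(1))r$. By (2), $\nu(c+x\mathbf e_1)\ge\nu(c)N^x/(c_1+x)^x$. Jensen's inequality now gives the claim for $i=0$. By the calculation in (3), adding $i\mathbf g$ changes each term by a factor $1+o(1)$. $\square$

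## 5. The number of theories

The upper bound uses a form of the Sauer lemma for larger alphabets (cf. [15]). Let $\Sigma$ be a finite set, $\mathcal F\subseteq\Sigma^E$, and $z\ge1$ an integer. A *cube* of $\mathcal F$ consists of a set $E'\subseteq E$ and $(z+1)$-element sets $Q_S\subseteq\Sigma$, for $S\in E'$, such that every member of $\prod_{S\in E'}Q_S$ extends to a member of $\mathcal F$.

**Lemma 13.** *The size of $\mathcal F$ is at most $z^{|E|}$ times its number of cubes.*

**Proof.** We use induction on the number of coordinates; the case of no coordinates is trivial. Delete one coordinate, and let $\mathcal F'$ be the projection of $\mathcal F$ onto the others. For each $(z+1)$-element set $Q$, let $\mathcal F^Q$ consist of the members of $\mathcal F'$ that can be extended by every value in $Q$. Since $f\le z+\binom f{z+1}$ for every integer $f\ge0$,

$$|\mathcal F|\le z|\mathcal F'|+\sum_Q|\mathcal F^Q|.$$

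The cubes of $\mathcal F'$, and the cubes of each $\mathcal F^Q$ extended by $Q$, are distinct cubes of $\mathcal F$. The induction hypothesis gives the result. $\square$

**Theorem 14.** *Consider the functor-free case, and fix $a\ge1$ and $\eta>0$. For all sufficiently large $k$, and all $n$ sufficiently large in terms of $k$,*

$$3^{(1-\eta)d}\le|\mathcal C|\le3^{(1+\eta)d}.$$

*The lower bound holds already for the concepts defined by non-recursive Horn theories. The number of unate concepts lies between $2^d$ and $2^{(1+\eta)d}$.*

**Proof.** Parts (1)–(3) prove the lower bound. The idea is that a body of $k-1$ atoms can require a further atom, forbid it, or leave it open. We arrange that these three-way choices never interfere with one another.

(1) *The construction.* Fix an integer $\mu\ge4$ with $2/\mu<\eta$, and let $k$ be large. Assign each of the *levels* $1,\dots,\mu^3$ to $\lfloor n/(k\mu^2)\rfloor$ predicates. These predicates are *high*. The others are *low* and have level 0. Put $N=a(k-1-\mu^2)$, and take $X_N$ from Lemma 12.

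Let $R$ be a set of $k-1$ predicates of which $\ell(R)\le\mu^2$ are high. Let $\omega(R)\le\mu^5$ be the sum of their levels. The low predicates of $R$ have $N+a(\mu^2-\ell(R))$ argument positions, which we call low positions. A partition $\beta$ of all the argument positions of $R$ is *admissible* if

- every block contains a low position, and
- the restriction $\beta^0$ of $\beta$ to the low positions has its profile in

$$X_N+a(\mu^2-\ell(R))\,\mathbf e_1+\omega(R)\,\mathbf g.\tag{4}$$

Let $\mathrm{body}(R,\beta)$ be the conjunction with one atom for each predicate of $R$ and one variable for each block of $\beta$.

A *slot* is a triple $(R,\beta,A)$ with $\beta$ admissible. Here $A$ is an atom whose arguments are variables of $\mathrm{body}(R,\beta)$, and whose predicate has a higher level than every member of $R$. For a map $\varphi$ from the slots to $\{+,-,0\}$, let $T^\varphi$ contain

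$$A\leftarrow\mathrm{body}(R,\beta)\quad\text{if }\varphi(R,\beta,A)=+,$$

$$\leftarrow\mathrm{body}(R,\beta),A\quad\text{if }\varphi(R,\beta,A)=-.$$

These are range-restricted Horn clauses with $k$ literals. The theory is non-recursive, because each head has a higher level than its body.

(2) *Different maps $\varphi$ define different concepts.* Fix $R$ and an admissible $\beta$, and let $\theta$ freeze the variables of $\mathrm{body}(R,\beta)$. Let $I$ consist of $\mathrm{body}(R,\beta)\theta$ and any facts whose predicates have higher levels than all members of $R$. We claim that if $\beta'$ is admissible for $R'$ and $\mathrm{body}(R',\beta')\theta'\subseteq I$, then $(R',\beta',\theta')=(R,\beta,\theta)$.

Every predicate in $R'\setminus R$ has a higher level than all members of $R$. So the low predicates of $R'$ are among those of $R$, and there are $z=\ell(R')-\ell(R)$ fewer of them. Also $\omega(R')>\omega(R)$ unless $R'=R$.

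Each predicate of $R$ has exactly one fact in $I$, so $\beta'$ refines $\beta$ on their common positions. Therefore $(\beta')^0$, with the $az$ missing low positions added as singletons, refines $\beta^0$. Let $c,c'\in X_N$ be the vectors that give the profiles of $\beta^0$ and $(\beta')^0$ in (4). When we subtract the profiles, the multiples of $\mathbf e_1$ cancel, and we obtain

$$c-c'-(\omega(R')-\omega(R))\,\mathbf g\in\mathcal M.$$

If $R'\ne R$, this puts $c-c'$ in $\mathcal M\setminus\{0\}$, although $X_N$ is free. So $R'=R$, and then freeness gives $c=c'$. Every block contains a low position, so $\beta'$ and $\beta$ have equally many blocks. As $\beta'\le\beta$, they are equal, and $\theta'=\theta$. This proves the claim.

Consequently $I$ is a model of $T^\varphi$ exactly when it contains $A\theta$ for every slot $(R,\beta,A)$ marked $+$ and omits $A\theta$ for every such slot marked $-$. The facts $A\theta$ are distinct and can be included in $I$ independently. So the concept determines $\varphi$ on the slots of $(R,\beta)$, and hence on all slots.

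(3) *The number of slots.* In this paragraph $o(1)$ refers to $k\to\infty$. Put $v=N/r$. Fix $R$ and the predicate $q$ of $A$, and write $\ell=\ell(R)$. By Lemma 12 there are at least $(1-o(1))w_Nv^{a(\mu^2-\ell)}$ choices for $\beta^0$. Each has $(1+o(1))v$ blocks. The $a\ell$ high positions and the $a$ arguments of $A$ may be assigned to these blocks freely. So the pair $(R,q)$ has at least

$$(1-o(1))\,w_Nv^{a(\mu^2+1)}=(1-o(1))\,w_{ak}$$

slots, by Lemma 12 again. The estimate is uniform, because $\ell(R)$ and $\omega(R)$ are bounded in terms of $\mu$.

Consider a set of $k$ predicates that has between 1 and $\mu^2$ high members, all of different levels. It yields a pair $(R,q)$, with $q$ its member of highest level. For a uniformly random set of $k$ predicates, as $n\to\infty$:

- there is no high member with probability at most $e^{-\mu}+o(1)$;
- there are more than $\mu^2$ high members with probability at most $1/\mu$, since their expected number is at most $\mu$;
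- two high members share a level with probability at most $\mu^3\binom k2(k\mu^2)^{-2}\le1/(2\mu)$.

For large $n$ there are thus at least $(1-2/\mu)\binom nk$ pairs $(R,q)$. If $k$ is large enough, there are at least $(1-\eta)d$ slots. This proves the lower bound.

(4) *The upper bound.* Let $\Sigma$ be the set of all sets of labels, and let $\mathcal F$ consist of the families $(T_S)_{S\in E}$ with $T$ irredundant. Then $|\mathcal C|\le2^{O(n^{k-1})}|\mathcal F|$. We apply Lemma 13 with $z=Z_2$, computed in $\Pi_{ak}$.

Suppose that some cube has $Q_S=Q$ throughout a box of side 3. Each constant assignment from $Q$ to the box extends to an irredundant theory. By Lemma 7, every member of $Q$ is simple.

Next let $(\sigma,s)\in L\in Q$ and $(\sigma,s')\in L'\in Q$. We show that $s$ and $s'$ differ in at most one place. Suppose otherwise, and choose tuples $S$ and $S^*=(p_1^*,\dots,p_k^*)$ in the box that differ in every place. Let $S^i$ be $S$ with its $i$th entry replaced by $p_i^*$. Let $S'$ be $S$ with this replacement made in all the places where $s$ and $s'$ differ. Then $S'$ is none of $S,S^1,\dots,S^k$.

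Some irredundant theory has $L'$ at $S'$ and $L$ elsewhere in the box. Let a witness of its clause $[S,\sigma,s]$ falsify that clause at $u$. The witness satisfies each $[S^i,\sigma,s]$, so the literal $p_i^*(u_i)$ with sign $s_i$ is true. Hence the witness also falsifies $[S',\sigma,s']$, a contradiction.

No three sign vectors can pairwise differ in exactly one place. So each pattern occurs in $Q$ with at most two sign vectors. It follows that $|Q|\le\sum_A2^{|A|}=z$, whereas $|Q|=z+1$.

Thus no cube has the same set $Q$ throughout a box of side 3. By Lemma 5, every cube has $|E'|=o(n^k)$, and so there are $2^{o(n^k)}$ cubes. Lemma 13 gives

$$|\mathcal C|\le Z_2^{\binom nk}\,2^{o(n^k)},$$

and Lemma 11 completes the upper bound.

(5) *Unate concepts.* The subsets of the headless theory in Theorem 8 define $2^d$ unate concepts. Conversely, fix a sign for each predicate. In an irredundant theory that respects these signs, the patterns in each $T_S$ form an antichain. So there are at most $2^{n+O(n^{k-1})}Z_1^{\binom nk}$ unate concepts, and Lemma 11 applies. $\square$

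**Corollary 15.** *In the functor-free case, for every $a\ge1$ and every sufficiently large fixed $k$, the fraction of concepts in $\mathcal C$ that are unate is $2^{-\Omega(n^k)}$.*

**Corollary 16.** *Let $a,\eta,k,n$ be as in Theorem 14, and let $\varepsilon<1/|T_0|$ and $\delta<1$. Fix any encoding of hypotheses by bit strings. Every learner with one-sided error must sometimes output at least $(1-\eta)d\log3-1$ bits, even if the target is a non-recursive Horn theory.*

**Proof.** Take the target $T^\varphi$, which has the empty interpretation as a model. For each clause of $T_0$ that fails in some model of $T^\varphi$, choose one such model. Let $D$ be uniform on the chosen models. A successful hypothesis contains all of them and contains only models of $T^\varphi$. The clauses of $T_0$ that hold throughout the hypothesis therefore define the target concept. So different maps $\varphi$ require different strings. $\square$

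## 6. Sample complexity

The additional concepts of Theorem 14 lengthen the hypotheses. We now show that for large $k$ they cost essentially no additional examples.

**Lemma 17.** *Let $Q\subseteq\Pi_N$, and let $\Phi_\pi$, for $\pi\in Q$, be events with $\Phi_\sigma\subseteq\Phi_\pi$ whenever $\pi\le\sigma$. Draw $x_0,\dots,x_t$ independently from a distribution $D$, where $t\ge1$. The probability that some $\Phi_\pi$ contains $x_0$ and none of $x_1,\dots,x_t$ is at most $(1/e+o(1))w_N/t$. Here $o(1)$ depends only on $N$ and tends to 0 as $N\to\infty$.*

**Proof.** Write $w=w_N$ and $\kappa=h^{1/4}$. Put

$$G_\sigma=\Phi_\sigma\setminus\bigcup_{\tau\in Q,\ \tau>\sigma}\Phi_\tau,\qquad\lambda_\sigma=tD(G_\sigma),\qquad\Lambda_\sigma=tD(\Phi_\sigma).$$

If the event occurs for $\pi$, take a maximal $\sigma\ge\pi$ with $x_0\in\Phi_\sigma$. Then $x_0\in G_\sigma$, and the other points miss $\Phi_\sigma$. For a given $\sigma$ this has probability at most $\lambda_\sigma e^{-\Lambda_\sigma}/t$. We bound $t$ times the total probability.

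(1) *Negligible cases.* Along a chain $\sigma_1>\sigma_2>\cdots$ in $Q$ the sets $G_{\sigma_i}$ are disjoint, and $\Lambda_{\sigma_i}\ge\lambda_{\sigma_1}+\dots+\lambda_{\sigma_i}$. Hence, over one chain,

$$\sum\lambda_\sigma e^{-\Lambda_\sigma/2}\le\int_0^\infty e^{-z/2}\,dz=2,\qquad\sum_{\Lambda_\sigma\le\kappa}\lambda_\sigma\le\kappa.$$

Since $w$ chains cover $Q$, the $\sigma$ with $\Lambda_\sigma>\kappa$ contribute at most $2e^{-\kappa/2}w=o(w)$. Each $\sigma$ contributes at most $1/e$, so by Lemma 9 the irregular ones contribute $o(w)$.

Let $Q'$ be the set of regular $\sigma\in Q$ with $\Lambda_\sigma\le\kappa$. Then $\sum_{Q'}\lambda_\sigma\le\kappa w$. So the points that lie in more than $\kappa^2$ of the sets $G_\sigma$ with $\sigma\in Q'$ have measure at most $w/(\kappa t)$, and they too contribute $o(w)$. Let $G'_\sigma$ be $G_\sigma$ without these points.

(2) *The main term.* It remains to bound $f=\sum_{\sigma\in Q'}p_\sigma$, where $p_\sigma=tD(G'_\sigma)e^{-\Lambda_\sigma}\le1/e$. For $\sigma\in Q'$, the sets $G'_\tau$ with $\tau\in Q'$ and $\tau>\sigma$ lie in $\Phi_\sigma$ and cover each point at most $\kappa^2$ times. So the sum of their $p_\tau$ is at most $\kappa^3$.

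Take the random chains of Lemma 10. By the Cauchy–Schwarz inequality,

$$\frac{f^2}{w}\le\mathbb E\sum_{\text{chains}}\Big(\sum_{\sigma\in Q'\cap\,\text{chain}}p_\sigma\Big)^2\le\sum_\sigma p_\sigma^2+\frac4h\sum_{\sigma<\tau}p_\sigma p_\tau\le f\Big(\frac1e+\frac{4\kappa^3}h\Big).$$

Hence $f\le(1/e+o(1))w$. $\square$

**Theorem 18.** *Fix $\varepsilon\in(0,1/e]$ and $\delta,\eta\in(0,1)$. For all fixed $a$, $j$, $k$ and $F$, and all sufficiently large $n$,*

$$(1-\eta)\frac d{e\varepsilon}\le\mathrm{sc}(\varepsilon,\delta)\le(1+\eta)\frac d\varepsilon.$$

*In the functor-free case, if $k$ is sufficiently large in terms of $\eta$, the upper bound improves to $(1+\eta)d/(e\varepsilon)$. Both upper bounds are achieved by the algorithm of [9], stopped after the stated number of examples.*

**Proof.** We twice use the following consequence of the Efron–Stein inequality. If changing any one of $t$ independent variables changes a function by at most $b$, then its variance is at most $tb^2$.

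(1) *Lower bound.* Let $C_1,\dots,C_d$ be the headless clauses of Theorem 8, with witnesses $I_1,\dots,I_d$. Take the empty theory as the target. Give each $I_i$ probability $e\varepsilon/d$, and give the rest to the empty interpretation. A sample that omits $I_i$ could also have come from the target $\{C_i\}$, so the hypothesis must then reject $I_i$.

After $t\le(1-\eta)d/(e\varepsilon)$ draws, the expected measure of the unseen witnesses is

$$e\varepsilon(1-e\varepsilon/d)^t\ge e^\eta\varepsilon-o(1).$$

Its variance is $O(t/d^2)=o(1)$. So the error exceeds $\varepsilon$ with probability tending to 1.

(2) *Reduction to an expectation.* Run the algorithm on $t=\Theta(n^k)$ examples. It never discards a target clause, so its error is one-sided. Let $\Phi_C$ be the set of interpretations that falsify $C$. The error is the measure of the union of those $\Phi_C$ that contain no example.

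Fix a small $\zeta>0$. Since $|T_0|/t$ is bounded, we can choose integers $J,\Delta\ge1$, independent of $n$, such that

$$\frac{|T_0|}t\,Je^{-J}\le\frac{\zeta\delta}2,\qquad\frac{|T_0|}t\cdot\frac J\Delta\le\zeta.$$

Call $C$ *light* if $tD(\Phi_C)\le J$. By the first inequality and Markov's inequality, the surviving clauses that are not light cause error at most $\zeta$, with probability at least $1-\delta/2$.

Call an interpretation *plain* if it falsifies at most $\Delta$ light clauses. By the second inequality, the other interpretations have measure at most $\zeta$. The light clauses that are not full cause error $O(n^{k-1}J/t)=o(1)$.

Let $\Phi'_C$ be the set of plain members of $\Phi_C$. Let $\Gamma$ be the set of light full clauses with $\Phi'_C\ne\emptyset$. Let $Y$ be the measure of the union of those $\Phi'_C$, for $C\in\Gamma$, that contain no example. Changing one example changes $Y$ by at most $2\Delta J/t$, so $Y$ has variance $O(1/t)$. For large $n$, with probability at least $1-\delta$,

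$$\text{error}\le\mathbb EY+3\zeta.\tag{5}$$

Note that $\mathbb EY$ is the probability that a fresh example lies in some $\Phi'_C$, with $C\in\Gamma$, that contains none of the other $t$ examples.

(3) *The general upper bound.* Among $t+1$ examples, consider those that are alone in some $\Phi'_C$. Choosing one such clause for each of them gives an irredundant theory, of which they are the witnesses. So there are at most $\text{VC-dim}(\mathcal C)$ of them. By symmetry and Theorem 8, $\mathbb EY\le(1+o(1))d/t$. With $t=\lfloor(1+\eta)d/\varepsilon\rfloor$ and $\zeta$ small enough, the right side of (5) is at most $\varepsilon$.

(4) *The functor-free upper bound.* Call $S\in E$ *mixed* if $\Gamma_S$ has labels $(\sigma,s)$ and $(\pi,s')$ with $\pi\le\sigma$ and $s\ne s'$. No box of side $2\Delta+1$ has the same two such labels throughout. Otherwise, by Lemma 6, a plain interpretation that falsifies one of the clauses $[S,\sigma,s]$ would falsify more than $\Delta$ light clauses. By Lemma 5 there are $o(n^k)$ mixed tuples. Their clauses are light, so they contribute $o(1)$ to $\mathbb EY$.

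If $S$ is not mixed, each pattern occurs in $\Gamma_S$ with at most one sign vector, and comparable patterns have the same signs. The corresponding sets $\Phi'_C$ are therefore nested as Lemma 17 requires. Summing over $S$ gives

$$\mathbb EY\le(1/e+\gamma_{ak})\,d/t+o(1),$$

where $\gamma_N\to0$ as $N\to\infty$. With $t=\lfloor(1+\eta)d/(e\varepsilon)\rfloor$, $k$ large and $\zeta$ small, the right side of (5) is at most $\varepsilon$. $\square$

**Corollary 19.** *Theorems 8 and 18 also hold in the approximate model semantics of [9].*

**Proof.** In that semantics a full clause is false in $I$ exactly when $I$ falsifies it at a tuple $u$ all of whose terms occur in $I$, possibly as subterms. The extra condition depends only on $I$ and $u$. Lemmas 6 and 7 compare clauses at a single tuple $u$, so they remain valid. For headless clauses and for functor-free clauses the extra condition holds automatically. The rest of the proofs is unchanged. $\square$

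## 7. Related work and conclusions

The order of the sample complexity of $k$-CNF was determined by Ehrenfeucht, Haussler, Kearns and Valiant [11]. The algorithm of [9] is an instance of the closure algorithm for intersection-closed classes [14, 19]. That algorithm is known to be optimal up to a constant factor in terms of the VC-dimension [8], and the symmetry argument in part (3) of Theorem 18 is the standard one for it. Arias and Khardon [1] determined the VC-dimension of first-order Horn expressions up to logarithmic factors, in terms of the numbers of clauses, literals and terms. Theorem 8 gives the leading constant of the VC-dimension for $jk$-clausal theories. Theorem 18 gives the leading constant of the sample complexity in the functor-free case with large $k$.

The closest earlier work is the enumeration of $k$-SAT functions [2, 4, 10], from which we take the idea of counting irredundant formulae through their witnesses. The propositional case of Theorem 8 follows from Proposition 4.4 of Dong, Mani and Zhao [10]. They also identified the local three-way choice between no clause and two clauses that differ in one sign. In propositional logic, offering this choice on many sets of $k$ variables makes too many other clauses redundant, and [2] shows that it never pays. Our construction shows that with variables, and for large $k$, the choice can be offered almost everywhere. The upper bound in Theorem 14 shows that nothing asymptotically better is possible.

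Several of the tools in Section 4 are adapted from earlier work. Balogh, Treglown and Wagner [3] applied the Kleitman–Winston method to antichains, and Noel, Scott and Sudakov [20] combined it with random chains in other partial orders. Describing antichains of $\Pi_N$ by profiles follows Canfield and Harper [7]. For large $N$, a largest antichain does not consist of the partitions with a fixed number of blocks [5], and $w_N$ exceeds the largest Stirling number by an unbounded factor [6, 7]. This is why Lemma 12 shifts an optimal antichain rather than a level of the lattice. Lemma 13 is a variant of the result of Karpovsky and Milman [15].

For functor-free clauses and large $k$, then, the algorithm of De Raedt and Džeroski needs asymptotically no more examples than any other learner with one-sided error. The first inequality in (1), on the other hand, loses a factor $\log3$ that it does not lose for $k$-CNF. We have not estimated the least $k$ for which unate theories become rare. For small $k$, and for clauses with functors, the exact count remains open, as does the factor $e$ between the two general bounds of Theorem 18.
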